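\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bO}{\bm{\Omega}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\be}{\bm{e}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\by}{\bm{y}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Pz}{\mathbb{P}_{\bt^0}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\IE}{I^{\mathrm{E}}}
\newcommand{\IS}{I^{\mathrm{S}}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\RSS}{\mathrm{RSS}}

\newtheorem{lemma}{Lemma}
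\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Sharp Coverage of Sparse Projection-Posterior Credible Intervals\\ with Correlated Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the frequentist coverage of credible intervals obtained by passing the conjugate posterior of a linear regression model through the LASSO map. Pal and Ghosal calibrated such an interval at a fixed parameter value and in a fixed dimension, for a predictor that is asymptotically uncorrelated with all others. We remove these three restrictions. For every design of full column rank, the minimal coverage of the equal-tailed interval is an explicit function of one number computed from the design, the penalty and the noise level. The formula is exact in finite samples for normal errors of known variance. It holds asymptotically for any error law with a finite unknown variance when the largest leverage tends to zero, which allows $p=o(n)$ predictors. For the interval centered at the LASSO, we find the best coverage bound in terms of the same number and show that it is strictly smaller. In a fixed dimension, we also give a data-driven credibility level with exact limiting coverage at each non-zero coefficient under arbitrary correlation.
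\end{abstract}

\section{Introduction}

A sparse fit of a linear regression model is far easier to obtain than a valid statement of its uncertainty. The LASSO \citep{tib} is biased on the scale of its own standard error, and its limiting distribution depends on the unknown signs of the coefficients \citep{kf}. Confidence intervals can be recovered by debiasing \citep{zz,vdg}, which gives up sparsity, or by a thresholded bootstrap \citep{cl}, which is justified at each fixed parameter value. Uncorrected percentile intervals can undercover badly, as the simulations of \citet{ly} show. Guarantees over the whole parameter space are available for sets of fixed shape centered at the LASSO. \citet{ps} found the minimal coverage of fixed-width intervals under an orthogonal design, and \citet{es} treated general designs and sets satisfying a cone condition.

On the Bayesian side, coverage under sparse priors is usually derived from a Bernstein--von Mises theorem that needs the non-zero coefficients to be detectable \citep{csv,ll}, or is restored by debiasing the posterior \citep{cfl}. The projection-posterior approach takes a different route. It starts from a simple unrestricted posterior and maps each draw to the structured set of interest; see \citet{ld}, \citet{cg} and \citet{wg} for shape restrictions. \citet{pg} introduced the sparse projection-posterior, in which the map is the LASSO. In high dimensions, \citet{pg2} obtained componentwise coverage after adding a debiasing step; Section~10.3 of \citet{bcg} surveys this work.

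The result closest to ours is Theorem~4 of \citet{pg}. It evaluates the limiting coverage of a credible interval centered at the LASSO when the dimension and the true parameter are fixed and the predictor of interest is asymptotically uncorrelated with all others. The credibility level can then be raised so that a non-zero coefficient is covered with a prescribed limiting probability. That the same level suffices for a zero coefficient was checked numerically. For correlated predictors, their Theorem~3 bounds the coverage by probabilities that involve the unknown signs and are not evaluated. They name correlated predictors, high dimension and other error distributions as directions for further work.

This paper evaluates and calibrates the coverage for arbitrary full-rank designs, without debiasing. The answer depends on the largest standardized bias $\beta_n$ that the LASSO map can give the coefficient. We show that the minimal coverage of the equal-tailed $(1-\gamma)$-credible interval, over all parameter values, is
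\[
\Phi(\beta_n+z_{\gamma/2})-\Phi(\beta_n-z_{\gamma/2}).
\]
This is an identity in the normal model with known variance, and it holds in the limit with up to $o(n)$ predictors and errors having only two moments. One might expect the same formula for the interval centered at the LASSO, since it is the formula of \citet{pg} in the uncorrelated case. It fails for that interval, and we find the sharp bound that replaces it. Finally, under the remaining assumptions of \citet{pg}, we obtain exact limiting coverage for their interval with no condition on the correlations.

The argument does not use the distribution of the LASSO. We restrict the problem to lines along which only the least squares estimate of the coefficient and the statistics correlated with it move. On each line, the probit of a posterior tail probability is a Lipschitz function within $\beta_n$ of the identity. For non-normal errors, we show that this function is asymptotically independent of the position on the line.

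Section~\ref{sec:setup} describes the model and the intervals, and Section~\ref{sec:main} states the results. Section~\ref{sec:num} illustrates the effect of correlation, and Section~\ref{sec:conc} discusses limitations. All proofs are in the appendix.

\section{Setup and Methodology}\label{sec:setup}

The data are generated as
\begin{equation}
\bY=\bX\bt^0+\bm\varepsilon,\qquad \varepsilon_1,\ldots,\varepsilon_n\text{ i.i.d.\ with mean }0\text{ and variance }\sigma_0^2>0,
\end{equation}
where $\bX$ is a deterministic $n\times p$ matrix of rank $p$ with rows $\bX_i\T$. We write $\Pz$ for the law of $\bY$. Put $\bC_n=n^{-1}\bX\T\bX$ and $\bO=(\bX\T\bX)^{-1}$. Let $\hat\bt$ be the least squares estimator, $\RSS=\|\bY-\bX\hat\bt\|^2$, and $\hat\sigma^2=\RSS/(n-p)$ if $p<n$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$, and $\be_k$ is the $k$th coordinate vector. The standard normal distribution function and density are $\Phi$ and $\phi$, and $z_\gamma=\Phi^{-1}(1-\gamma)$.

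We use the procedure of \citet{pg}. A normal working likelihood and the prior $\bt|\sigma\sim\N_p(\bm0,\sigma^2a_n^{-1}\bI)$, $\sigma^{-2}\sim\mathrm{Ga}(b_1,b_2)$, with fixed $b_1,b_2>0$, give
\begin{equation}\label{post}
\bt|(\bY,\sigma)\sim\N_p(\bm B\hat\bt,\sigma^2\bO\bm B),\qquad
\sigma^{-2}|\bY\sim\mathrm{Ga}\Big(b_1+\frac n2,\;b_2+\frac{\RSS+a_n\hat\bt\T\bm B\hat\bt}{2}\Big),
\end{equation}
where $\bm B=(\bI+a_n\bO)^{-1}$. We allow the flat limit $a_n=0$ in \eqref{post}. For a penalty $\lambda_n\ge0$, the sparse projection-posterior is the posterior law of
\begin{equation}\label{iota}
\bt^*=\iota(\bt)=\arg\min_{\bm u}\{n^{-1}\|\bX\bt-\bX\bm u\|^2+\lambda_n\|\bm u\|_1\},
\end{equation}
and the LASSO estimator is $\hat\bt^{\mathrm L}=\iota(\hat\bt)$.

Fix a coordinate $j$. Let $q_a$ and $r_a$ be the posterior $a$-quantiles of $\theta_j^*$ and $|\theta_j^*-\hat\theta_j^{\mathrm L}|$, that is, the smallest points where the distribution functions are at least $a$. The equal-tailed and symmetric $(1-\gamma)$-credible intervals are
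\[
\IE_\gamma=[q_{\gamma/2},\,q_{1-\gamma/2}],\qquad
\IS_\gamma=[\hat\theta_j^{\mathrm L}-r_{1-\gamma},\,\hat\theta_j^{\mathrm L}+r_{1-\gamma}].
\]
The second is the interval studied by \citet{pg}. The posterior of $\theta_j^*$ may have an atom at zero. It charges every open interval, because $\iota_j$ is continuous and onto. Since $\IS_\gamma$ leaves mass at most $\gamma$ on either side, it follows that
\begin{equation}\label{nest}
\IE_{2\gamma}\subset\IS_\gamma,\qquad 0<\gamma<1/2.
\end{equation}

If $\iota(\bt)$ has sign vector $\bs\in\{-1,1\}^p$, then $\iota(\bt)=\bt-(n\lambda_n/2)\bO\bs$. The resulting shift of the $j$th coordinate in standard error units, and its largest value, are
\begin{equation}\label{beta}
\beta_n(\bs)=\frac{n\lambda_n(\bO\bs)_j}{2\sigma_0\sqrt{\Omega_{jj}}},\qquad
\beta_n=\max_{\bs}\beta_n(\bs)=\frac{\sqrt n\lambda_n}{2\sigma_0}\,\frac{\|\bC_n^{-1}\be_j\|_1}{\sqrt{(\bC_n^{-1})_{jj}}}.
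\end{equation}

\section{Main Results}\label{sec:main}

The coverage of the equal-tailed interval is described by
\[
\psi(\gamma,\beta)=\Phi(\beta+z_{\gamma/2})-\Phi(\beta-z_{\gamma/2}),
\]
which decreases in $\gamma$ and in $|\beta|$. This is the function used by \citet{pg}, whose second argument is $2\beta$. For the symmetric interval, let $\ell(x,y)$ be the unique solution $t$ of $\Phi(t-x)+\Phi(t-y)=\gamma$, and define
\begin{equation}\label{psistar}
\psi_*(\gamma,\beta)=1-\max_{|m|\le\beta,\ |b|\le\beta}\big\{\Phi(\ell(m,\beta+2b))+\Phi(\ell(-m,\beta-2b))\big\}.
\end{equation}
Both functions are continuous. For $\beta>0$ and $\gamma<1/2$,
\begin{equation}\label{order}
\psi(2\gamma,\beta)<\psi_*(\gamma,\beta)<\psi(\gamma,\beta).
\end{equation}
The first inequality follows from $\ell(x,y)<x-z_\gamma$. For the second, take $m=b=\beta$ and note that $\ell(\beta,3\beta)>\beta-z_{\gamma/2}$ and $\ell(-\beta,-\beta)=-\beta-z_{\gamma/2}$.

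We begin with a finite-sample result, valid for every design of rank $p\le n$ and every penalty.

\begin{theorem}\label{thm:finite}
Let the errors be normal, let $a_n=0$, and let $\sigma$ be fixed at $\sigma_0$ in \eqref{post}. Let $0<\gamma<1$.
\begin{enumerate}
\item[(a)] $\inf_{\bt^0\in\R^p}\Pz(\theta_j^0\in\IE_\gamma)=\psi(\gamma,\beta_n)$.
\item[(b)] If $\gamma<1/2$, then $\psi_*(\gamma,\beta_n)\le\inf_{\bt^0\in\R^p}\Pz(\theta_j^0\in\IS_\gamma)\le\psi(\gamma,\beta_n)$.
\item[(c)] Let $d_1,d_2\ge0$ be constants such that $[\hat\theta_j^{\mathrm L}-d_1,\hat\theta_j^{\mathrm L}+d_2]$ has coverage at least $\psi(\gamma,\beta_n)$ for all $\bt^0$. Then the length of $\IE_\gamma$ is at most $d_1+d_2$ for every $\bY$.
\item[(d)] Suppose instead that $p<n$, that $\sigma$ is fixed at $\hat\sigma$, and that $\lambda_n=\lambda'\hat\sigma$ for a constant $\lambda'$. Let $\beta'$ be $\beta_n$ with $\lambda_n/\sigma_0$ replaced by $\lambda'$. Then the infimum in (a) equals $\P(|t_{n-p}-\beta'|\le z_{\gamma/2})$, where $t_{n-p}$ has Student's distribution with $n-p$ degrees of freedom.
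\end{enumerate}
\end{theorem}

For orthogonal designs, the expressions in (a) and (d) are those that \citet{ps} obtained for fixed-width intervals. Here both endpoints are posterior quantiles, and the design is arbitrary.

We now return to the full posterior \eqref{post} and a general error law, which does not change with $n$. The dimension $p$ and the index $j$ may depend on $n$, the penalty is deterministic, and $\bt^0$ ranges over a set $\Theta_n\subset\R^p$.

\begin{assumption}[Predictor]\label{as:x}
The largest leverage $h_n=\max_i\bX_i\T\bO\bX_i$ tends to zero.
\end{assumption}

\begin{assumption}[Tuning]\label{as:l}
The sequence $\beta_n$ is bounded.
\end{assumption}

\begin{assumption}[Prior]\label{as:a}
$a_n\|\bO\|_{\mathrm F}+\sup_{\bt\in\Theta_n}a_n\{\|\bO^{1/2}\bt\|+n^{-1}\sqrt p\,\|\bt\|^2\}\to0$.
\end{assumption}

Assumption~\ref{as:x} is the condition of \citet{huber} for asymptotic normality of least squares contrasts. It implies $p/n\to0$, and is equivalent to it when the leverages are of the same order. Assumption~\ref{as:l} permits strong correlation in any dimension. For example, if $\bC_n=(\rho^{|k-l|})$ and $1<j<p$, the last ratio in \eqref{beta} equals $(1+|\rho|)^2/\sqrt{1-\rho^4}$. Assumption~\ref{as:a} holds with $\Theta_n=\R^p$ when $a_n=0$.

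Call a sequence $\bt^0=\bt^0_n$ \emph{strong with signs} $\bs=\bs_n\in\{-1,1\}^p$ if
\begin{equation}\label{strong}
\min_{k\le p}\frac{s_k\theta_k^0-n\lambda_n\|\bO\be_k\|_1/2}{\sqrt{p\,\Omega_{kk}}}\to\infty.
\end{equation}
Such sequences serve only to show that a bound is attained.

\begin{theorem}\label{thm:asym}
Let Assumptions~\ref{as:x}--\ref{as:a} hold and $0<\gamma<1$.
\begin{enumerate}
\item[(a)] $\inf_{\bt^0\in\Theta_n}\Pz(\theta_j^0\in\IE_\gamma)\ge\psi(\gamma,\beta_n)-o(1)$.
\item[(b)] If $\gamma<1/2$, then $\inf_{\bt^0\in\Theta_n}\Pz(\theta_j^0\in\IS_\gamma)\ge\psi(2\gamma,\beta_n)-o(1)$. If also $ph_n\to0$, the bound improves to $\psi_*(\gamma,\beta_n)-o(1)$.
\item[(c)] If $\bt^0\in\Theta_n$ is strong with signs $\bs$, both intervals have coverage $\psi(\gamma,\beta_n(\bs))+o(1)$. In particular, equality holds in (a) if $\Theta_n$ contains a strong sequence whose signs attain the maximum in \eqref{beta}.
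\end{enumerate}
\end{theorem}

The last condition always holds for $\Theta_n=\R^p$. The theorem leads to a calibration that needs no knowledge of the active set. Let $\hat\beta_n$ be $\beta_n$ with $\hat\sigma$ in place of $\sigma_0$. For a target coverage $1-\alpha\in(0,1)$, define $\hat\gamma$ by $\psi(\hat\gamma,\hat\beta_n)=1-\alpha$.

\begin{corollary}\label{cor}
Under Assumptions~\ref{as:x}--\ref{as:a}, both $\IE_{\hat\gamma}$ and $\IS_{\hat\gamma/2}$ have coverage at least $1-\alpha-o(1)$, uniformly over $\Theta_n$. Under the last condition of Theorem~\ref{thm:asym}(c),
\[
\inf_{\bt^0\in\Theta_n}\Pz(\theta_j^0\in\IE_{\hat\gamma})\to1-\alpha.
\]
\end{corollary}

Thus the calibration table of \citet{pg} applies to every design, provided it is entered at $2\hat\beta_n$ and used with the equal-tailed interval. The guarantee includes zero coefficients and coefficients too small to detect.

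\begin{remark}
The range $p=o(n)$ cannot be enlarged for the posterior \eqref{post}. Take normal errors, $a_n=\lambda_n=0$ and $p/n\to c\in(0,1)$. The posterior of $\sigma^2$ then concentrates at $(1-c)\sigma_0^2$, so the coverage tends to $2\Phi(\sqrt{1-c}\,z_{\gamma/2})-1<\psi(\gamma,0)$. For normal errors, Theorem~\ref{thm:finite}(d) provides a remedy for all $p<n$.
\end{remark}

\begin{remark}
The lower bounds in Theorems~\ref{thm:finite}(a) and \ref{thm:asym}(a) use only that $\iota$ is measurable and $\|\bC_n(\bt-\iota(\bt))\|_\infty\le\lambda_n/2$. They therefore also hold for the Dantzig selector with this constraint, and for the SCAD and MCP penalties with slope $\lambda_n$ at the origin. These maps were suggested, but not analyzed, by \citet{pg}.
\end{remark}

\subsection{Special Case: Fixed Dimension and Fixed Parameter}

We next consider the setting of \citet{pg}, without their assumption of an uncorrelated predictor.

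\begin{assumption}[Fixed dimension]\label{as:f}
The quantities $p$, $j$ and $\bt^0$ are fixed, $\bC_n\to\bC$ with $\bC$ positive definite, $n^{-1}\max_i\|\bX_i\|^2\to0$, $\sqrt n\lambda_n\to\lambda_0\in[0,\infty)$ and $a_n/\sqrt n\to0$.
\end{assumption}

This implies $ph_n\to0$ and Assumptions~\ref{as:x}--\ref{as:a}, with $\Theta_n$ any fixed ball around the origin. Such a ball contains strong sequences of all signs. Put $\kappa=\lambda_0/(2\sigma_0)$, let $\bs\in\{-1,0,1\}^p$ be the sign vector of $\bt^0$, and consider the limiting map of \citet{kf},
\begin{equation}\label{T}
\bm T(\bw)=\arg\min_{\bm t}\Big\{\tfrac12(\bm t-\bw)\T\bC(\bm t-\bw)+\kappa\sum_{k:s_k\ne0}s_kt_k+\kappa\sum_{k:s_k=0}|t_k|\Big\}.
\end{equation}
Let $\bW,\bW'$ be independent $\N_p(\bm0,\bC^{-1})$ vectors. Let $\varrho_\gamma(\bw)$ be the $(1-\gamma)$-quantile of $|T_j(\bw+\bW')-T_j(\bw)|$, and set
\[
\Psi(\gamma;\bs,\bC,\kappa)=\P\big(|T_j(\bW)|\le\varrho_\gamma(\bW)\big).
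\]
Borrowing the thresholding device of \citet{cl}, we estimate the signs by $\hat s_k=\mathrm{sign}(\hat\theta_k)\mathbf 1\{|\hat\theta_k|>n^{-1/4}\}$.

\begin{theorem}\label{thm:point}
Let Assumption~\ref{as:f} hold.
\begin{enumerate}
\item[(a)] If $s_j\ne0$, then $\Pz(\theta_j^0\in\IS_\gamma)\to\Psi(\gamma;\bs,\bC,\kappa)$. The limit is continuous in $(\gamma,\bC,\kappa)$ and decreases strictly from $1$ to $0$ in $\gamma\in(0,1)$.
\item[(b)] If $\hat s_j\neq0$, let $\tilde\gamma$ solve $\Psi(\tilde\gamma;\hat\bs,\bC_n,\sqrt n\lambda_n/(2\hat\sigma))=1-\alpha$. Otherwise let $\tilde\gamma=\hat\gamma/2$. Then $\Pz(\theta_j^0\in\IS_{\tilde\gamma})$ tends to $1-\alpha$ if $\theta_j^0\ne0$, and its lower limit is at least $1-\alpha$ if $\theta_j^0=0$.
\end{enumerate}
\end{theorem}

If the $j$th predictor is asymptotically uncorrelated with the others and $s_j\ne0$, then $T_j(\bw)=w_j-\kappa s_j/C_{jj}$, so $\Psi=\psi(\gamma,\kappa/\sqrt{C_{jj}})$. This recovers the non-zero case of Theorem~4 of \citet{pg}. (Our scaling agrees with their display (3.9). Their theorem is stated with $\sqrt{C_{jj}}$ in the numerator, which makes no difference when $C_{jj}=1$.)

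The last theorem shows that the bound $\psi_*$ cannot be improved, even for fixed parameters and a non-zero coefficient.

\begin{theorem}\label{thm:sharp}
Let $0<\gamma<1/2$, $0<\beta<z_{\gamma/2}$ and $\kappa>0$. Then
\[
\inf\Psi(\gamma;\bs,\bC,\kappa)=\psi_*(\gamma,\beta),
\]
where the infimum is over all $p$, all $\bs$ with $s_j\ne0$, and all positive definite $\bC$ with $\kappa\|\bC^{-1}\be_j\|_1/\sqrt{(\bC^{-1})_{jj}}=\beta$.
\end{theorem}

The condition $\beta<z_{\gamma/2}$ holds whenever $\psi(\gamma,\beta)\ge1/2$. By \eqref{order}, the level that calibrates the equal-tailed interval for every design is too low for the symmetric interval for some designs.

\section{Numerical Results}\label{sec:num}

The numbers in this section are rounded evaluations of the formulas above, not simulations. Take $p=2$, $j=1$, $\lambda_0=\sigma_0=1$ and $\bt^0=(1,-1)\T$, and let $\bC$ have unit diagonal and correlation $\rho\ge0$. Then $\beta_n\to\beta=\frac12\sqrt{(1+\rho)/(1-\rho)}$, and both intervals have limiting coverage $\psi(\gamma,\beta)$ by Theorem~\ref{thm:asym}(c). For a target of $0.95$, the calibration for an uncorrelated predictor prescribes credibility $0.9708$. Table~\ref{tab} shows how quickly this becomes inadequate. Its limiting coverage tends to zero as $\rho\to1$.

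\begin{table}[htbp]
\centering
\begin{tabular}{lcccc}
\toprule
Correlation $\rho$ & 0 & 0.6 & 0.8 & 0.9\\
\midrule
$\beta$ & 0.50 & 1.00 & 1.50 & 2.18\\
Limiting coverage at credibility 0.9708 & 0.95 & 0.88 & 0.75 & 0.50\\
Limit of $1-\hat\gamma$ in Corollary~\ref{cor} & 0.971 & 0.992 & 0.998 & 0.9999\\
\bottomrule
\end{tabular}
\caption{Effect of correlation when the target coverage is $0.95$.}
\label{tab}
\end{table}

The choice of interval also matters. At $\beta=0.5$ and credibility $0.9708$, the equal-tailed interval has minimal coverage $0.95$. The worst-case coverage $\psi_*$ of the symmetric interval lies between $0.90$ and $0.92$, by \eqref{order} and the choice $m=b=\beta$ in \eqref{psistar}.

\section{Conclusion}\label{sec:conc}

Credible intervals from the sparse projection-posterior can be calibrated for any full-rank design, uniformly in the parameter, from one column of the inverse Gram matrix. The posterior draws remain sparse. The price is the bias of the LASSO: under strong signals, the calibrated equal-tailed interval is longer than the least squares interval by the factor $z_{\hat\gamma/2}/z_{\alpha/2}$ in the limit. The exactness in Theorem~\ref{thm:point} is pointwise, and $\psi_*$ is sharp over the class of designs with a given $\beta$ but need not be attained by each of them. Our results do not cover $p>n$ or a penalty chosen by cross-validation.

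\appendix
\section*{Appendix: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Throughout, $\bG\sim\N_p(\bm0,\bI)$ is independent of the data and $Z\sim\N(0,1)$. Define
\[
\bv=\frac{\bO^{1/2}\be_j}{\sqrt{\Omega_{jj}}},\qquad
\bD=\frac{\bO^{1/2}\bX\T\bm\varepsilon}{\sigma_0},\qquad
f(\by)=\frac{\iota_j(\bt^0+\sigma_0\bO^{1/2}\by)-\theta_j^0}{\sigma_0\sqrt{\Omega_{jj}}}.
\]
Then $\|\bv\|=1$ and $\hat\bt=\bt^0+\sigma_0\bO^{1/2}\bD$. Let $\Pi_n$ be the posterior law of $\bO^{-1/2}(\bt-\bt^0)/\sigma_0$. On this standardized scale, the true coefficient is $0$, the LASSO is $f(\bD)$, and $\theta_j^*$ is $f(\by)$ with $\by\sim\Pi_n$.

Split $\bD=S\bv+\bD^\perp$, where $S=\bv\T\bD$. For $\tau>0$, define two functions that depend on the data only through $\bD^\perp$ and $\tau$:
\[
F(t)=f(\bD^\perp+t\bv),\qquad
g(t)=\tau\,\Phi^{-1}\big(\P_{\bG}\{f(\bD^\perp+t\bv+\tau\bG)\ge0\}\big).
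\]
Let $\mathcal F_\beta$ be the class of non-decreasing $1$-Lipschitz functions on $\R$ that differ from the identity by at most $\beta$. Finally, put
\[
J_{\tau,\beta}(t,g,F)=\min\Big\{\Phi\Big(\frac{g(t)}\tau\Big)+\Phi\Big(\frac{2F(t)-t-\beta}\tau\Big),\;
\Phi\Big(\frac{-g(t)}\tau\Big)+\Phi\Big(\frac{t-2F(t)-\beta}\tau\Big)\Big\}.
\]

\begin{lemma}\label{lem:line}
We have $F,g\in\mathcal F_{\beta_n}$. If $\Pi_n$ is within total variation distance $\delta$ of $\N_p(\bD,\tau^2\bI)$, then
\begin{align}
\theta_j^0\notin\IE_\gamma&\ \Longrightarrow\ \Phi(-|g(S)|/\tau)\le\gamma/2+\delta,\label{missE}\\
\theta_j^0\notin\IS_\gamma&\ \Longrightarrow\ J_{\tau,\beta_n}(S,g,F)\le\gamma+\delta.\label{missS}
\end{align}
\end{lemma}

\begin{proof}
The Karush--Kuhn--Tucker (KKT) conditions characterize $\iota(\bt)$ by
\begin{equation}\label{kkt}
\iota(\bt)=\bt-(n\lambda_n/2)\bO\bm\zeta,\qquad \bm\zeta\in[-1,1]^p,\quad \zeta_k=\mathrm{sign}(\iota_k(\bt))\text{ if }\iota_k(\bt)\ne0.
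\end{equation}
Hence
\begin{equation}\label{disp}
|f(\by)-\bv\T\by|\le\beta_n\qquad\text{for all }\by.
\end{equation}
Also $f=\bv\T\bm Q$, where $\bm Q(\by)=\bO^{-1/2}\{\iota(\bt^0+\sigma_0\bO^{1/2}\by)-\bt^0\}/\sigma_0$ minimizes $\frac12\|\bm u-\by\|^2$ plus a convex function of $\bm u$. Monotonicity of the subdifferential gives $\|\bm Q(\by)-\bm Q(\by')\|^2\le(\bm Q(\by)-\bm Q(\by'))\T(\by-\by')$. So $f$ is $1$-Lipschitz and non-decreasing in the direction $\bv$. Therefore $F\in\mathcal F_{\beta_n}$ and $g$ is non-decreasing.

By \eqref{disp}, the probability defining $g(t)$ lies between $\Phi((t-\beta_n)/\tau)$ and $\Phi((t+\beta_n)/\tau)$, so $|g(t)-t|\le\beta_n$. By the Neyman--Pearson lemma, a set of probability $\Phi(a)$ under $\N_p(\by,\tau^2\bI)$ has probability at most $\Phi(a+\|\by-\by'\|/\tau)$ under $\N_p(\by',\tau^2\bI)$. This is the Gaussian shift inequality; see \citet{kl}. It shows that $g$ is $1$-Lipschitz.

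If $\theta_j^0\notin\IE_\gamma$, one of the sets $\{f\ge0\}$ and $\{f<0\}$ has $\Pi_n$-mass at most $\gamma/2$. This gives \eqref{missE}.

If $\theta_j^0\notin\IS_\gamma$, then $F(S)=f(\bD)\ne0$ and $\Pi_n(|f-F(S)|\ge|F(S)|)\le\gamma$. When $F(S)<0$, this set is the disjoint union of $\{f\ge0\}$ and $\{f\le2F(S)\}$, and the latter contains $\{\bv\T\by\le2F(S)-\beta_n\}$. When $F(S)>0$, it contains the disjoint sets $\{f<0\}$ and $\{\bv\T\by\ge2F(S)+\beta_n\}$. Evaluating these sets under $\N_p(\bD,\tau^2\bI)$ gives \eqref{missS}.
\end{proof}

\begin{lemma}\label{lem:one}
For fixed $g,F\in\mathcal F_\beta$, $c>0$ and $\gamma<1/2$,
\[
\P(|g(Z)|<c)\ge\Phi(\beta+c)-\Phi(\beta-c),\qquad
\P(J_{1,\beta}(Z,g,F)>\gamma)\ge\psi_*(\gamma,\beta).
\]
The first inequality does not require $g$ to be monotone.
\end{lemma}

\begin{proof}
The function $g$ has a zero $m\in[-\beta,\beta]$, and $|g(t)|\le|t-m|$. The first claim follows because $\P(|Z-m|<c)$ decreases in $|m|$.

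Put $b=m-F(m)\in[-\beta,\beta]$. Suppose the first sum in $J_{1,\beta}(t,g,F)$ is at most $\gamma$. Then $g(t)<0$, so $t<m$. The Lipschitz property gives $g(t)\ge t-m$ and $F(t)\ge t-b$. Hence $\Phi(t-m)+\Phi(t-2b-\beta)\le\gamma$, that is, $t\le\ell(m,\beta+2b)$.

Suppose the second sum is at most $\gamma$. Then $t>m$, $g(t)\le t-m$ and $F(t)\le t-b$. Hence $\Phi(m-t)+\Phi(2b-\beta-t)\le\gamma$, that is, $-t\le\ell(-m,\beta-2b)$. By \eqref{psistar}, these two half-lines have total normal probability at most $1-\psi_*(\gamma,\beta)$.
\end{proof}

The next two lemmas handle non-normal errors. By rescaling, we take $\sigma_0=1$ in their proofs. Let $M_n\to\infty$ satisfy $M_n^4h_n\to0$. Let $\mathcal B_n$ be the $\sigma$-field generated by $\varepsilon_i\mathbf 1\{|\varepsilon_i|>M_n\}$, $i\le n$, and let $\mathcal I=\{i:|\varepsilon_i|\le M_n\}$. Given $\mathcal B_n$, the errors outside $\mathcal I$ are fixed. Those in $\mathcal I$ are i.i.d., bounded by $M_n$, and have a deterministic variance $V_n\to1$. The variables $\bar\varepsilon_i=\E(\varepsilon_i|\mathcal B_n)$ are i.i.d.\ with mean zero and $\E\bar\varepsilon_i^2=1-V_n\P(|\varepsilon_1|\le M_n)\to0$. Let $\tau_n^2$ be the point of $[1/4,4]$ nearest to $\E(\RSS|\mathcal B_n)/n$.

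\begin{lemma}\label{lem:post}
Under Assumptions~\ref{as:x} and \ref{as:a}, along any sequence $\bt^0\in\Theta_n$, we have $\tau_n\to1$ in probability, and the total variation distance between $\Pi_n$ and $\N_p(\bD,\tau_n^2\bI)$ tends to zero in probability.
\end{lemma}

\begin{proof}
Write $\RSS=\bm\varepsilon\T\bm K\bm\varepsilon=\|\bm\varepsilon\|^2-\|\bD\|^2$, where $\bm K$ is an orthogonal projection. Since $\E\|\bD\|^2=p\le nh_n$, we have $\RSS/n\to1$ in probability. Given $\mathcal B_n$, the coordinates of $\bm\varepsilon-\bar{\bm\varepsilon}$ are independent, centered and bounded by $2M_n$. Expanding the quadratic form around $\bar{\bm\varepsilon}$ bounds $\mathrm{Var}(\RSS|\mathcal B_n)$ by a constant multiple of $M_n^2\|\bar{\bm\varepsilon}\|^2+M_n^4\|\bm K\|_{\mathrm F}^2$, whose mean is $O(M_n^4n)$. Thus $\tau_n\to1$ in probability and
\[
\RSS/n-\tau_n^2=O_P(M_n^2n^{-1/2})=o_P(p^{-1/2}).
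\]
By Assumption~\ref{as:a},
\[
a_n\E(\hat\bt\T\bm B\hat\bt)\le a_n\|\bt^0\|^2+a_n\sqrt p\,\|\bO\|_{\mathrm F}=o(n/\sqrt p).
\]
A posterior draw of $\sigma^2$ is $2b_2+\RSS+a_n\hat\bt\T\bm B\hat\bt$ divided by an independent $\chi^2_{n+2b_1}$ variable. Hence $\sqrt p\,(\sigma^2/\tau_n^2-1)\to0$ in the joint probability of $(\bY,\sigma)$.

Given $\sigma$, the standardized posterior is $\N_p(\bD-a_n\bm B\bO^{1/2}\hat\bt,\sigma^2\bm B)$. Its mean differs from $\bD$ by at most $a_n\|\bO^{1/2}\bt^0\|+a_n\|\bO\bD\|=o_P(1)$, since $\E\|\bO\bD\|^2=\|\bO\|_{\mathrm F}^2$. Its covariance satisfies
\[
\|\tau_n^{-2}\sigma^2\bm B-\bI\|_{\mathrm F}\le\sqrt p\,|\sigma^2/\tau_n^2-1|+a_n\|\bO\|_{\mathrm F}=o_P(1).
\]
So its Kullback--Leibler divergence from $\N_p(\bD,\tau_n^2\bI)$ is $o_P(1)$. Pinsker's inequality and averaging over $\sigma$ complete the proof.
\end{proof}

Call a sequence of functions \emph{admissible} if it has the form $H(\by)=\E_{\bG}\varphi_n(\by+\eta_n\bG)$, where
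\begin{itemize}
\item $\varphi_n$ is a deterministic bounded Borel function on $\R^p$;
\item $\eta_n>0$ is $\mathcal B_n$-measurable, and $M_n^4h_n/\eta_n^2$ is bounded by a deterministic sequence tending to zero;
\item $\mathrm{Var}_{\bG}\,\varphi_n(\by+\eta_n\bG)\le4\eta_n^2$ for all $\by$.
\end{itemize}
The next proof uses Stein's method in the characteristic function form of \citet{tikh}.

\begin{lemma}\label{lem:ind}
Let Assumption~\ref{as:x} hold and let $H$ be a fixed finite linear combination of admissible sequences. Then for every $t\in\R$,
\[
\E\exp\{\im tS+\im H(\bD^\perp)\}-e^{-t^2/2}\,\E\exp\{\im H(\bD^\perp)\}\to0.
\]
\end{lemma}

\begin{proof}
Write $\bO^{1/2}\bX_i=w_i\bv+\bq_i$ with $\bq_i\perp\bv$. Then $S=\sum_iw_i\varepsilon_i$ and $\bD^\perp=\sum_i\varepsilon_i\bq_i$. Since $\sum_i\bO^{1/2}\bX_i\bX_i\T\bO^{1/2}=\bI$,
\begin{equation}\label{frame}
\sum_iw_i^2=1,\qquad\sum_iw_i\bq_i=\bm0,\qquad\sum_i\bq_i\bq_i\T=\bI-\bv\bv\T,\qquad w_i^2+\|\bq_i\|^2\le h_n.
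\end{equation}

We first bound the Taylor remainders
\[
R_i(\by)=\sup_{|u|\le2M_n}|H(\by+u\bq_i)-H(\by)-u\,\bq_i\T\nabla H(\by)|.
\]
Consider a single admissible $H$, and put $\bar\varphi=\varphi_n(\by+\eta_n\bG)-H(\by)$. Then $\nabla H(\by)=\E_{\bG}(\bar\varphi\,\bG)/\eta_n$ has norm at most $2$. Choose any $u_1,\ldots,u_n\in[-2M_n,2M_n]$, and set
\[
\bm k_i=u_i\bq_i/\eta_n,\qquad \xi_i=\exp(\bm k_i\T\bG-\|\bm k_i\|^2/2)-1-\bm k_i\T\bG.
\]
By a change of measure, the remainder at $u_i$ equals $\E_{\bG}(\bar\varphi\,\xi_i)$. For large $n$ all $\|\bm k_i\|\le1$, so
\[
0\le\E_{\bG}(\xi_i\xi_l)=\exp(\bm k_i\T\bm k_l)-1-\bm k_i\T\bm k_l\le(\bm k_i\T\bm k_l)^2.
\]
By \eqref{frame}, every row sum of this Gram matrix is at most $16M_n^4h_n/\eta_n^4$. The same bound holds for its largest eigenvalue. Therefore
\[
\sum_i\{\E_{\bG}(\bar\varphi\,\xi_i)\}^2\le16M_n^4h_n\eta_n^{-4}\,\E_{\bG}\bar\varphi^2\le64M_n^4h_n/\eta_n^2.
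\]
The $u_i$ were arbitrary, so this also bounds $\sum_iR_i(\by)^2$. For a linear combination we conclude that $\|\nabla H\|=O(1)$ and $\sum_iR_i^2=o(1)$, uniformly in $\by$ and in the data.

Now let $\Lambda=\exp\{\im tS+\im H(\bD^\perp)\}$ and $D_i=tw_i+\bq_i\T\nabla H(\bD^\perp)$. All estimates below are uniform for $t$ in bounded sets. By \eqref{frame},
\begin{equation}\label{D}
\sum_iw_iD_i=t,\qquad\sum_iD_i^2=O(1).
\end{equation}
Condition on $\mathcal B_n$, which fixes the function $H$. For $i\in\mathcal I$, let $\Lambda^{(i)}$ be $\Lambda$ with $\varepsilon_i$ replaced by a conditionally independent copy $\varepsilon_i'$. Then
\[
|\Lambda^{(i)}-\Lambda-\im(\varepsilon_i'-\varepsilon_i)D_i\Lambda|\le U_i:=R_i(\bD^\perp)+2M_n^2D_i^2.
\]
Exchangeability of $\varepsilon_i$ and $\varepsilon_i'$ gives $\E\{(\varepsilon_i-\bar\varepsilon_i)\Lambda|\mathcal B_n\}=\E\{(\varepsilon_i'-\bar\varepsilon_i)\Lambda^{(i)}|\mathcal B_n\}$. Inserting the expansion and integrating over $\varepsilon_i'$, we get
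\[
\big|\E\{(\varepsilon_i-\bar\varepsilon_i)\Lambda|\mathcal B_n\}-\im V_n\E(D_i\Lambda|\mathcal B_n)\big|\le\sqrt{V_n}\,\E(U_i|\mathcal B_n).
\]
Multiply by $w_i$ and sum over $i\in\mathcal I$. The total error is negligible, because
\[
\sum_i|w_i|U_i\le\Big(\sum_iR_i^2\Big)^{1/2}+2M_n^2\sqrt{h_n}\sum_iD_i^2=o(1).
\]
Further, $S-\sum_{i\in\mathcal I}w_i(\varepsilon_i-\bar\varepsilon_i)=\sum_iw_i\bar\varepsilon_i$ tends to zero in $L_2$. So does $\sum_{i\notin\mathcal I}w_iD_i$, by the Cauchy--Schwarz inequality and $\E\sum_{i\notin\mathcal I}w_i^2=\P(|\varepsilon_1|>M_n)$. With \eqref{D}, this yields $\E(S\Lambda)=\im t\,\E\Lambda+o(1)$. Thus $\chi_n(t)=\E\Lambda$ satisfies $\chi_n'(t)=-t\chi_n(t)+o(1)$. Integrating the derivative of $e^{t^2/2}\chi_n(t)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
In (a)--(c), $\Pi_n=\N_p(\bD,\bI)$, and $S\sim\N(0,1)$ is independent of $\bD^\perp$. Condition on $\bD^\perp$ and apply Lemmas~\ref{lem:line} and \ref{lem:one} with $\tau=1$, $\delta=0$ and $c=z_{\gamma/2}$. This gives the lower bounds in (a) and (b).

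Let $\bs$ attain the maximum in \eqref{beta}, and take $\bt^0=\pm L\bs$ with $L\to\infty$. By \eqref{kkt}, $f(\by)=\bv\T\by\mp\beta_n$ on a ball around the origin whose radius tends to infinity. For each $\bD$, both standardized intervals therefore converge to the interval with center $S\mp\beta_n$ and half-length $z_{\gamma/2}$. Their coverage tends to $\psi(\gamma,\beta_n)$, which proves the upper bounds.

For (c), put $d=(d_1+d_2)/(2\sigma_0\sqrt{\Omega_{jj}})$. Along the two sequences $\pm L\bs$, the coverage of the fixed-width interval tends to the normal probabilities of two intervals of half-length $d$ whose centers are $2\beta_n$ apart. One of these is at most $\Phi(\beta_n+d)-\Phi(\beta_n-d)$, so $d\ge z_{\gamma/2}$. The Gaussian isoperimetric inequality \citep{borell} states that $\P(\bG\in A)\ge\Phi(a)$ implies $\P(\mathrm{dist}(\bG,A)\le r)\ge\Phi(a+r)$. Let $q$ be the standardized lower endpoint of $\IE_\gamma$, and take $A=\{\by:f(\bD+\by)\le q\}$, $a=-z_{\gamma/2}$ and $r=2z_{\gamma/2}$. Since $f$ is $1$-Lipschitz, the upper endpoint is at most $q+2z_{\gamma/2}\le q+2d$.

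In (d), $\tau=\hat\sigma/\sigma_0$ is independent of $\bD$, $\Pi_n=\N_p(\bD,\tau^2\bI)$ and $\beta_n=\tau\beta'$. Given $\tau$, the argument for (a) with $c=\tau z_{\gamma/2}$ bounds the coverage below by $\Phi(\tau(\beta'+z_{\gamma/2}))-\Phi(\tau(\beta'-z_{\gamma/2}))$. The same argument shows that this value is approached along $L\bs$, for every $\tau$. Taking expectations over $\tau$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
For (a) and (b), take any sequence $\bt^0\in\Theta_n$. It suffices to prove the bounds along a further subsequence of any given subsequence. Write $g_n,F_n$ for the functions $g,F$ with $\tau=\tau_n$. They lie in $\mathcal F_{\sup_n\beta_n}$, which is compact under locally uniform convergence by the Arzel\`a--Ascoli theorem. (This remains true without monotonicity.) Also $S\rightsquigarrow\N(0,1)$, by Lemma~\ref{lem:ind} with $H=0$. We may therefore assume that
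\[
\beta_n\to\beta,\qquad(S,g_n,F_n)\rightsquigarrow(Z,g_\infty,F_\infty),\qquad g_\infty,F_\infty\in\mathcal F_\beta.
\]

(a) Take $M_n=h_n^{-1/8}$. For fixed $t$, we have $\Phi(g_n(t)/\tau_n)=H(\bD^\perp)$, where $H$ is admissible with $\varphi_n=\mathbf 1\{f(\cdot+t\bv)\ge0\}$ and $\eta_n=\tau_n\ge1/2$. By Lemma~\ref{lem:ind}, $Z$ is independent of every finite collection of the variables $\Phi(g_\infty(t))$, and hence of $g_\infty$. The map $(t,g)\mapsto g(t)$ is continuous. So \eqref{missE}, Lemma~\ref{lem:post} and the portmanteau theorem give
\[
\limsup_n\Pz(\theta_j^0\notin\IE_\gamma)\le\P(|g_\infty(Z)|\ge z_{\gamma/2})\le1-\psi(\gamma,\beta),
\]
where the last step is Lemma~\ref{lem:one} applied conditionally on $g_\infty$.

(b) The first bound follows from (a) and \eqref{nest}. If $ph_n\to0$, take $M_n=(ph_n)^{-1/16}$ instead. The functions used in (a) remain admissible. For fixed $t$, let
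\[
\varphi_n(\by)=f(\by+t\bv)-\bv\T\by,\qquad\eta_n=(h_n/p)^{1/4}.
\]
This function is bounded by \eqref{disp} and is $2$-Lipschitz. The Gaussian Poincar\'e inequality, by which an $L$-Lipschitz function of $\bG$ has variance at most $L^2$, gives the required variance bound. Also $M_n^4h_n/\eta_n^2=(ph_n)^{1/4}\to0$. The corresponding $H$ is thus admissible, and
\[
|H(\bD^\perp)-F_n(t)|\le2\eta_n\sqrt p=2(ph_n)^{1/4}\to0.
\]
Lemma~\ref{lem:ind} now shows that $Z$ is independent of the pair $(g_\infty,F_\infty)$. As in (a), \eqref{missS} and Lemma~\ref{lem:one} give
\[
\limsup_n\Pz(\theta_j^0\notin\IS_\gamma)\le\P(J_{1,\beta}(Z,g_\infty,F_\infty)\le\gamma)\le1-\psi_*(\gamma,\beta).
\]

(c) Note that $|(\bO^{1/2}\by)_k|\le\sqrt{\Omega_{kk}}\|\by\|$. By \eqref{strong}, there is $L_n\to\infty$ such that $\bt^0+\sigma_0\bO^{1/2}\by-(n\lambda_n/2)\bO\bs$ has sign vector $\bs$ whenever $\|\by\|\le L_n\sqrt p$. On this ball, \eqref{kkt} gives $f(\by)=\bv\T\by-\beta_n(\bs)$. Both $\|\bD\|$ and $\|\bD+\tau_n\bG\|$ are $O_P(\sqrt p)$. Hence $f(\bD)=S-\beta_n(\bs)$ with probability tending to one, and by Lemma~\ref{lem:post} the posterior law of $f$ is within $o_P(1)$ of $\N(S-\beta_n(\bs),1)$ in total variation. Both standardized intervals thus have endpoints $S-\beta_n(\bs)\pm z_{\gamma/2}+o_P(1)$. The claim follows from $S\rightsquigarrow\N(0,1)$.
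\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The estimator $\hat\sigma$ is consistent and its law does not depend on $\bt^0$. Along a subsequence with $\beta_n\to\beta$, the level $\hat\gamma$ therefore converges in probability, uniformly in $\bt^0$, to the solution $\gamma_0\in(0,1)$ of $\psi(\gamma_0,\beta)=1-\alpha$. For small $\epsilon>0$, we have $\IE_{\gamma_0+\epsilon}\subset\IE_{\hat\gamma}\subset\IE_{\gamma_0-\epsilon}$ with probability tending to one. Apply parts (a) and (c) of Theorem~\ref{thm:asym} and let $\epsilon\to0$. The statement for $\IS_{\hat\gamma/2}$ follows from \eqref{nest}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
(a) The objective in \eqref{T} is strongly convex, so $\bm T$ is continuous in $(\bw,\bC,\kappa)$. Since $s_j\ne0$, the penalty is linear in $t_j$, and $\bm T(\bw+u\be_j)=\bm T(\bw)+u\be_j$. Thus $T_j(\bw)-w_j$ and $\varrho_\gamma(\bw)$ depend only on the other coordinates $\bw_{-j}$.

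Given $\bW'_{-j}$, the variable $T_j(\bw+\bW')$ is non-degenerate normal. So its unconditional law has a positive density. It follows that $\varrho_\gamma(\bw)$ is continuous in $(\gamma,\bw,\bC,\kappa)$ and decreases strictly from $\infty$ to $0$ in $\gamma$. Given $\bW_{-j}$, the radius $\varrho_\gamma(\bW)$ is constant and $T_j(\bW)$ is non-degenerate normal. Hence $\P(|T_j(\bW)|=\varrho_\gamma(\bW))=0$, and $\Psi$ has the stated continuity and monotonicity.

For the convergence we localize as in \citet{kf} and \citet{pg}. Let $\kappa_n=\sqrt n\lambda_n/(2\sigma_0)$. The vector $\sqrt n\{\iota(\bt^0+\sigma_0\bw/\sqrt n)-\bt^0\}/\sigma_0$ minimizes
\[
\tfrac12(\bm t-\bw)\T\bC_n(\bm t-\bw)+\kappa_n\sum_k|t_k+\sqrt n\theta_k^0/\sigma_0|.
\]
For $\bw$ in a bounded set and large $n$, the KKT conditions show that it equals \eqref{T} with $(\bC_n,\kappa_n)$ in place of $(\bC,\kappa)$. So it converges to $\bm T(\bw)$ locally uniformly. By the Lindeberg theorem, $\bW_n=\bC_n^{-1/2}\bD\rightsquigarrow\bW$. By Lemma~\ref{lem:post}, the posterior of $\sqrt n(\bt-\bt^0)/\sigma_0$ is within $o_P(1)$ of $\N_p(\bW_n,\bC^{-1})$ in total variation. Therefore
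\[
\frac{\sqrt n}{\sigma_0}\big(\hat\theta_j^{\mathrm L}-\theta_j^0,\;r_{1-\gamma}\big)=\big(T_j(\bW_n),\varrho_\gamma(\bW_n)\big)+o_P(1)\rightsquigarrow\big(T_j(\bW),\varrho_\gamma(\bW)\big).
\]
The boundary of the coverage event has limiting probability zero, so the coverage tends to $\Psi$.

(b) We have $\hat\bs=\bs$ with probability tending to one. If $s_j\ne0$, continuity and strict monotonicity show that $\tilde\gamma$ converges in probability to the root of $\Psi(\cdot\,;\bs,\bC,\kappa)=1-\alpha$. The intervals are nested in $\gamma$, so (a) gives the limit $1-\alpha$, as in the proof of Corollary~\ref{cor}. If $s_j=0$, apply Corollary~\ref{cor} itself.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Every $(\bs,\bC,\kappa)$ arises from a sequence of models satisfying Assumption~\ref{as:f}. So $\Psi\ge\psi_*(\gamma,\beta)$ by Theorems~\ref{thm:asym}(b) and \ref{thm:point}(a).

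For the converse, fix distinct $m,b\in(-\beta,\beta)$, and put $t_-=\ell(m,\beta+2b)$ and $t_+=-\ell(-m,\beta-2b)$. Such pairs are dense in $[-\beta,\beta]^2$. It therefore suffices to construct designs, indexed by $N$, with
\begin{equation}\label{goal}
\liminf_{N\to\infty}(1-\Psi)\ge\Phi(t_-)+\Phi(-t_+).
\end{equation}
The idea is that $\bW+\bW'$ has twice the covariance of $\bW$. Many inactive predictors can detect this difference, and so give the LASSO and the posterior draws different biases.

\emph{Two scalar maps.} We have
\[
\Phi(b-m)+\Phi(-b-\beta)\ge\P(|Z+b|>\beta)\ge2\Phi(-\beta)>\gamma.
\]
Thus $t_-<b$, and by symmetry $t_+>b$. Fix $0<\epsilon<\min(b-t_-,t_+-b)$ and $L>\max(|t_-|,|t_+|)$.

The points $m$ and $b$ cut $[-\beta,\beta]$ into three intervals. Let $\omega_1,\omega_2,\omega_3>0$ be their half-lengths. Then $\sum_i\omega_i=\beta$, and there are signs $\pi_i^{(1)},\pi_i^{(2)}\in\{-1,1\}$ with $b=\sum_i\omega_i\pi_i^{(1)}$ and $m=\sum_i\omega_i\pi_i^{(2)}$. Put $y_i^{(1)}=-(L+\beta)\pi_i^{(1)}$ and $y_i^{(2)}=-\epsilon\pi_i^{(2)}$, and define
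\begin{equation}\label{scalar}
F_r(t)=\arg\min_u\Big\{\tfrac12(u-t)^2+\sum_{i=1}^3\omega_i|u-y_i^{(r)}|\Big\},\qquad r=1,2.
\end{equation}
This minimizer is non-decreasing in $t$ and jointly continuous in $t$ and the points $y_i^{(r)}$. The first-order condition shows that $F_1(t)=t-b$ for $|t|\le L$. It also shows that $F_2(t)=u$ has the unique solution $t=m$ if $u=0$, $t=u+\beta$ if $u>\epsilon$, and $t=u-\beta$ if $u<-\epsilon$. Consequently,
\begin{equation}\label{tail}
\P\big(|F_2(t+Z)-F_1(t)|\ge|F_1(t)|\big)=
\begin{cases}
\Phi(t-m)+\Phi(t-2b-\beta),&-L<t<t_-,\\
\Phi(m-t)+\Phi(2b-\beta-t),&t_+<t<L.
\end{cases}
\end{equation}
In both cases the value is less than $\gamma$, and equality inside the event has probability zero.

\emph{The design.} Let $\mathrm{soft}(u)=\mathrm{sign}(u)(|u|-1)_+$ and $\nu(\tau)=\E\,\mathrm{soft}(\tau Z+1)$. Then $\nu'(\tau)=\phi(0)-\phi(2/\tau)>0$. So we can choose constants $c_i,d_i$ with
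\begin{equation}\label{cd}
d_i+c_i\,\nu(\sqrt r)=-\omega_iy_i^{(r)},\qquad r=1,2,\quad i=1,2,3.
\end{equation}
Let $p=N+5$, $j=1$ and $\bs=(1,1,0,\ldots,0)\T$. Take an orthonormal basis $\bv,\bm u_1,\bm u_2,\bm u_3,\bm n_0,\ldots,\bm n_N$ of $\R^p$, and let $\bm A$ have the columns
\begin{gather*}
\bm A_1=\frac\beta N\bv,\qquad\bm A_2=-N\bm n_0-\sum_{l=1}^N\bm n_l,\qquad\bm A_{5+l}=\bm n_l\quad(1\le l\le N),\\
\bm A_{2+i}=\Big(1-\frac1N\Big)\omega_i\bv+\frac1N\Big(\bm u_i+d_i\bm n_0+c_i\sum_{l=1}^N\bm n_l\Big)\quad(i=1,2,3).
\end{gather*}
These columns span $\R^p$. Define $\bC$ by $\bC^{-1}=\kappa^{-2}\bm A\T\bm A$. Then $\kappa\|\bC^{-1}\be_1\|_1/\sqrt{(\bC^{-1})_{11}}=\sum_k|\bv\T\bm A_k|=\beta$, as required.

For $\by\in\R^p$, the KKT conditions for \eqref{T} give $\bm T(\bm A\T\by/\kappa)=\bm A\T\bm R/\kappa$, where $\bm R=\by-\bm A\bm\zeta$. Here $\zeta_1=\zeta_2=1$, and for $k\ge3$, $\zeta_k$ is a subgradient of $|\cdot|$ at $\bm A_k\T\bm R$. In particular, $T_1$ is a fixed positive multiple of $f_N(\by):=\bv\T\bm R$.

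\emph{The limit in $N$.} Let $\by\sim\N_p(\bm0,r\bI)$ with $r\in\{1,2\}$. Uniformly in $1\le l\le N$,
\[
\bm n_l\T\bm R=\mathrm{soft}(\bm n_l\T\by+1)+O(1/N),
\]
while $\bm n_0\T\bm R=N+O_P(1)$ and $\bm u_i\T\bm R=O_P(1)$. The law of large numbers and \eqref{cd} give
\[
\bm A_{2+i}\T\bm R=\omega_i\{f_N(\by)-y_i^{(r)}\}+o_P(1),\qquad
f_N(\by)=\bv\T\by-\sum_{i=1}^3\omega_i\zeta_{2+i}+O(1/N).
\]
Thus $f_N(\by)$ satisfies the first-order condition of \eqref{scalar}, with $t=\bv\T\by$ and the points $y_i^{(r)}$ perturbed by $o_P(1)$. Hence $f_N(\by)=F_r(\bv\T\by)+o_P(1)$.

Represent $\bW=\bm A\T\bD/\kappa$ and $\bW'=\bm A\T\bG/\kappa$, with $\bD$ and $\bG$ independent standard normal vectors. With $S=\bv\T\bD$ and $Z=\bv\T\bG$, we have shown that
\[
f_N(\bD)=F_1(S)+o_P(1),\qquad f_N(\bD+\bG)=F_2(S+Z)+o_P(1).
\]
On the event $S\in(-L,t_-)\cup(t_+,L)$, the conditional probability
\[
\P\big(|f_N(\bD+\bG)-f_N(\bD)|\ge|f_N(\bD)|\ \big|\ \bD\big)
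\]
therefore differs by $o_P(1)$ from the value of \eqref{tail} at $t=S$, which is less than $\gamma$. Whenever this conditional probability is less than $\gamma$, we have $|T_1(\bW)|>\varrho_\gamma(\bW)$. So $\liminf_N(1-\Psi)\ge\P\{S\in(-L,t_-)\cup(t_+,L)\}$. Letting $L$ increase sufficiently slowly with $N$ gives \eqref{goal}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Banerjee et al.(2021)]{bcg}
Banerjee, S., Castillo, I. and Ghosal, S. (2021). Bayesian inference in high-dimensional models. arXiv:2101.04491, revised version.

\bibitem[Borell(1975)]{borell}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

\bibitem[Castillo et al.(2015)]{csv}
Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43, 1986--2018.

\bibitem[Chakraborty and Ghosal(2021)]{cg}
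Chakraborty, M. and Ghosal, S. (2021). Coverage of credible intervals in nonparametric monotone regression. \emph{Ann. Statist.} 49, 1011--1028.

\bibitem[Chatterjee and Lahiri(2011)]{cl}
Chatterjee, A. and Lahiri, S. N. (2011). Bootstrapping lasso estimators. \emph{J. Amer. Statist. Assoc.} 106, 608--625.

\bibitem[Chen et al.(2025)]{cfl}
Chen, Q., Fang, Z. and Liu, R. (2025). Debiased inference via posterior corrections for high-dimensional regression. arXiv:2512.09257.

\bibitem[Ewald and Schneider(2018)]{es}
Ewald, K. and Schneider, U. (2018). Uniformly valid confidence sets based on the Lasso. \emph{Electron. J. Stat.} 12, 1358--1387.

\bibitem[Huber(1973)]{huber}
Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. \emph{Ann. Statist.} 1, 799--821.

\bibitem[Knight and Fu(2000)]{kf}
Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. \emph{Ann. Statist.} 28, 1356--1378.

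\bibitem[Kuelbs and Li(1998)]{kl}
Kuelbs, J. and Li, W. V. (1998). Some shift inequalities for Gaussian measures. In \emph{High Dimensional Probability}, 233--243. Birkh\"auser.

\bibitem[Li and Lu(2026)]{ll}
Li, H. and Lu, X. (2026). Bernstein--von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

\bibitem[Lin and Dunson(2014)]{ld}
Lin, L. and Dunson, D. B. (2014). Bayesian monotone regression using Gaussian process projection. \emph{Biometrika} 101, 303--317.

\bibitem[Liu and Yu(2013)]{ly}
Liu, H. and Yu, B. (2013). Asymptotic properties of Lasso+mLS and Lasso+Ridge in sparse high-dimensional linear regression. \emph{Electron. J. Stat.} 7, 3124--3169.

\bibitem[Pal and Ghosal(2024a)]{pg}
Pal, S. and Ghosal, S. (2024a). Coverage of credible sets for regression under variable selection. arXiv:2406.13938.

\bibitem[Pal and Ghosal(2024b)]{pg2}
Pal, S. and Ghosal, S. (2024b). Bayesian high-dimensional linear regression with sparse projection-posterior. arXiv:2410.16577.

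\bibitem[P\"otscher and Schneider(2010)]{ps}
P\"otscher, B. M. and Schneider, U. (2010). Confidence sets based on penalized maximum likelihood estimators in Gaussian regression. \emph{Electron. J. Stat.} 4, 334--360.

\bibitem[Tibshirani(1996)]{tib}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. Ser. B} 58, 267--288.

\bibitem[Tikhomirov(1980)]{tikh}
Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 790--809.

\bibitem[van de Geer et al.(2014)]{vdg}
van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42, 1166--1202.

\bibitem[Wang and Ghosal(2023)]{wg}
Wang, K. and Ghosal, S. (2023). Coverage of credible intervals in Bayesian multivariate isotonic regression. \emph{Ann. Statist.} 51, 1376--1400.

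\bibitem[Zhang and Zhang(2014)]{zz}
Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. Ser. B} 76, 217--242.

\end{thebibliography}
\end{document}
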